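# The Smallest Rejection Rate of Conditional Importance Sampling at a Given Inclusive KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional importance sampling (CIS) is the Markov kernel behind Markovian score climbing. We ask how small its average rejection rate can be with $N$ proposals, importance weights at most $M$, and inclusive Kullback-Leibler (KL) divergence $D$. An earlier theorem asserts a lower bound that approaches one exponentially in $D$. We show that its error estimate is false and replace it with the optimal bound. For every $N$, whenever $\log M\ge D+20$, the smallest rate is an explicit one-dimensional minimum, attained by weights with at most three values. The same formula is exact in further ranges and is accurate to $O(N/M)$ for all parameters. Without any bound on the weights, we prove that the rejection rates satisfy $D+1\le\sum_N r_N/N\le D+1+\gamma$, where $\gamma$ is Euler's constant. Both constants are optimal.

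## 1 Introduction

Variational inference (VI) approximates a posterior $p=p(\cdot\mid\mathbf x)$ by a tractable distribution $q=q_\lambda$. Inclusive VI chooses $q$ by minimizing

$$D_{\mathrm{KL}}(p\parallel q)=\mathbb E_p\left[\log\frac{p(\mathbf z\mid\mathbf x)}{q(\mathbf z)}\right].$$

The gradient of this objective is a posterior expectation. Markovian score climbing (MSC, Naesseth et al., 2020) estimates it with a CIS chain whose proposals come from $q$. The quality of the approximation therefore governs how often the chain moves.

The manuscript *Inclusive Variational Inference with Independent Metropolis-Hastings* (Anonymous, n.d.), cited below as IVI, uses this link to describe a bias-variance tradeoff in MSC. Its main result, Theorem 3, bounds the average rejection rate from below in terms of the divergence, the largest weight, and the number of proposals. This paper looks for the best possible bound in those three quantities.

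**Contribution Summary** **(i)** We give a counterexample to Theorem 3 of IVI (**Section 2.2**). **(ii)** We find the optimal bound and the form of its extremal distributions, except in a window where $M$ is within a constant factor of $e^D$. There we find the bound up to $O(N/M)$ (**Section 3.1**). **(iii)** We prove a sharp two-sided relation between rejection and the divergence that allows unbounded weights (**Section 3.2**). **(iv)** We show that for large $M/N$ the optimal bound is asymptotically piecewise linear in the divergence (**Section 4**).

## 2 Background and Motivation

### 2.1 The Rejection Rate of Conditional Importance Sampling

**The Kernel** Assume $p\ll q$ and call $dp/dq$ the weight. A CIS transition pools the current state with $N$ independent draws from $q$. It then selects one of these $n=N+1$ points with probability proportional to its weight. Selecting the current state is a *rejection*.

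**Only the law of the weight matters.** Let $\mu$ be the law of the weight under $q$. It has mean one. Every mean-one law on $[0,\infty)$ occurs: take $q$ uniform on $(0,1)$ and let the density of $p$ be the quantile function of $\mu$.

Let $W_0,\dots,W_N$ be independent with law $\mu$, and put

$$S=\sum_{i=1}^N W_i,\qquad Q=\sum_{i=1}^N W_i^2 .$$

Let $\widehat W$ be an independent variable with law $w\,\mu(dw)$, which is the law of the weight under $p$. From a state of weight $w>0$, the rejection probability is

$$\rho(w)=\mathbb E\,\frac{w}{w+S}\ \ge\ \frac{w}{w+N}. \tag{1}$$

The inequality is Jensen's, and is Proposition 3 of IVI. With $0/0=0$ and $\varphi(w)=w\log w$, the average rejection rate and the divergence are

$$r_N(\mu)=\mathbb E\rho(\widehat W)=\frac1n\,\mathbb E\,\frac{W_0^2+Q}{W_0+S},\qquad \mathrm{KL}(\mu)=\mathbb E\varphi(W_0)=\mathbb E\log\widehat W. \tag{2}$$

The second expression for $r_N$ follows by exchangeability.

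### 2.2 The Existing Bound

Suppose the largest weight is $M$ and the divergence is $D$, so that $D\le\log M$. Theorem 3 of IVI states that

$$r_N\ge\frac1{1+Ne^{-D}}-\delta,\qquad 0\le\delta\le Me^{-2D}. \tag{3}$$

**Proposition 1.** *For $N=10$ and $M=e^{20}$, there is a pair $(p,q)$ with $r_N\le7/8$ for which (3) would give $r_N>0.999$.*

*Proof.* See Appendix A.1.

**The repaired argument is usually vacuous.** Equation (86) of IVI bounds the variance of $\widehat W$ by $(M-\mathbb E\widehat W)\,\mathbb E\widehat W$, but its equation (87) uses $M$ instead. Keeping the correct factor gives $\delta\le Me^{-D}-1$, which says nothing once $\log M\ge D+\log2$. The repaired bound is also weaker than the following direct consequence of (1):

$$r_N\ge\frac{\mathbb E\widehat W}{M+N}\ge\frac{e^D}{M+N}.$$

## 3 Optimal Bounds on the Rejection Rate

### 3.1 Bounded Weights

Fix $N\ge1$ and $0<D<\log M$, and write

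$$\Delta=\log M-D,\qquad m=M/N .$$

The best possible replacement for the right side of (3) is

$$r^\star=\inf\{r_N(\mu):\ \mu\text{ is a mean-one law on }[0,M],\ \mathrm{KL}(\mu)\ge D\}.$$

We show in Lemma 2 that the infimum is attained, and that every minimizer has divergence exactly $D$.

**Three-Valued Weights** For $0<a\le e^D$, define

$$\theta_a=\frac{D-\log a}{\log M-\log a},\qquad \mu_a\{a\}=\frac{1-\theta_a}{a},\qquad \mu_a\{M\}=\frac{\theta_a}{M}.$$

Call $a$ *admissible* if these two masses sum to at most one, and in that case put the remaining mass at $0$. The law $\mu_a$ has mean one and divergence $D$. The admissible set is compact and contains $e^D$. Set

$$R=\min_{a\text{ admissible}}r_N(\mu_a)=\min_{a\text{ admissible}}\ \frac1n\,\mathbb E\,\frac{Ia^2+JM^2}{Ia+JM}, \tag{4}$$

where $I$ and $J$ count the values $a$ and $M$ in $n$ independent draws from $\mu_a$. The expectation is a finite trinomial sum.

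**Theorem 1.** *Let $C=1.3\times10^6$.*

*(i) Suppose that $\Delta\ge20$, or that $m\ge3C$ and $\Delta\ge6C(\log m)/m$. Then every minimizer is one of the laws $\mu_a$, and*

$$r^\star=R .$$

*(ii) Suppose that $N\ge\min\{6M,\ 14(1+2\Delta)e^D\}$. Then the unique minimizer is $\mu_{e^D}$, and*

$$r^\star=R=\frac{e^D}{N+1}\Big(1-(1-e^{-D})^{N+1}\Big).$$

*(iii) For all parameters, $\ \min\{R,\ 1-CN/M\}\le r^\star\le R$.*

*Proof.* See Appendix A.2.

In the format of (3), the theorem says that $r_N\ge R-\delta$ with $0\le\delta\le CN/M$. Under (i) or (ii), $\delta=0$ and equality is attained, so the bound cannot be improved.

**Why three values suffice.** The functional $r_N$ is a polynomial of degree $N+1$ in $\mu$, so the usual extreme-point argument for linear moment problems does not apply. We use the first-order conditions instead. They force a weighted law of $S$ to agree with a multiple of $s\,ds$ on certain rational functions. Since $S$ is a sum of independent draws from $\mu$, this restricts where the atoms of $\mu$ can lie. Two atoms in $(0,M)$ turn out to be possible only when $\Delta$ is bounded.

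### 3.2 Unbounded Weights

Without a bound on the weights, the divergence cannot force $r_N$ above $1/(N+1)$ by any fixed amount (see Section 4). It does determine the harmonic sum of the rejection rates to within a constant.

**Theorem 2.** *For every $p\ll q$, with $\gamma=0.5772\ldots$ denoting Euler's constant,*

$$D_{\mathrm{KL}}(p\parallel q)+1\ \le\ \sum_{N=1}^\infty\frac{r_N}{N}\ \le\ D_{\mathrm{KL}}(p\parallel q)+1+\gamma .$$

*When the divergence is finite, equality holds on the left if and only if $p$ is $q$ conditioned on an event. The constant $\gamma$ cannot be decreased.*

*Proof.* See Appendix A.3.

In particular, the series converges exactly when the divergence is finite. Since $r_N$ is nonincreasing in $N$, the theorem also gives a bound in the opposite direction to (3):

$$r_N\le\frac{D_{\mathrm{KL}}(p\parallel q)+1+\gamma}{1+\frac12+\dots+\frac1N}.$$

## 4 Evaluations

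We now evaluate the optimal bound analytically when the largest weight far exceeds the number of proposals.

**Proposition 2.** *If $L=\log(M/N)\ge1$, then*

$$\left|\,r^\star-\frac1{N+1}-\frac N{N+1}\cdot\frac{(D-\log N)_+}{\log M-\log N}\,\right|\le\frac{2+\log L}{L}.$$

*Proof.* See Appendix A.4.

**A large divergence need not freeze the chain.** Fix $N$ and let $M\to\infty$ with $D/\log M\to\theta$. Then

$$r^\star\to\theta+\frac{1-\theta}{N+1}.$$

Thus the rejection rate is forced to one if and only if $\theta=1$, whereas (3) would force this for every $\theta>1/2$. For fixed $D$ the limit is $1/(N+1)$, the rejection rate when $q=p$. The variance reduction that IVI attributes to frequent rejection therefore needs an assumption beyond a large divergence.

## 5 Related Works

**Inclusive VI** The question and inequality (1) come from IVI, which is the closest earlier work. Kim et al. (2022) bound the mixing rate and gradient variance of MSC under bounded weights.

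**Iterated Importance Resampling** CIS is also known as iterated sampling importance resampling. Andrieu et al. (2018) characterize its uniform ergodicity. Extending an argument of Wang (2022), Bertholom et al. (2026) identify its exact uniform convergence rate as the essential supremum of the rejection probability. Laitinen & Vihola (2025) study monotonicity and convexity in $N$. These results concern a given pair $(p,q)$, whereas Theorem 1 optimizes over all pairs with a given divergence.

**Divergence and Sample Size** Chatterjee & Diaconis (2018) show that importance sampling needs about $e^D$ samples when the log-weight concentrates. Proposition 1 exploits a failure of that concentration. Block & Polyanskiy (2023) study approximate rejection sampling under divergence constraints. The exponential clock in our proof of Theorem 2 is a standard device. Li & El Gamal (2018) use a related race to bound the expected logarithm of a selected index by the divergence plus a constant.

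**Extremal Distributions** Sharp inequalities between $f$-divergences (Harremoës & Vajda, 2011; Binette, 2018) involve functionals that are linear in $\mu$. Binette's extremal pairs also have three points. Hoeffding (1955) reduces moment problems for independent variables to laws with few atoms, but lets the variables have different laws. Our proof uses two established methods: Lagrange multipliers for probability measures (Mattner, 1993) and sign-change arguments (Karlin & Studden, 1966).

## 6 Conclusions

We replaced the rejection bound of IVI by the three-point formula (4), which is optimal under either condition (i) or (ii) of Theorem 1. We also proved a sharp relation between rejection and the divergence for unbounded weights.

We have not proved that $r^\star=R$ for all parameters. Every remaining case has $M>N/6$ and $\Delta<20$, and the remaining range of $\Delta$ shrinks to $O((\log m)/m)$ as $m\to\infty$. In that window part (iii) applies, but it is informative only for large $m$. The constants in Theorem 1 have not been optimized.

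## References

C. Andrieu, A. Lee, and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24, 2018.

Anonymous. Inclusive variational inference with independent Metropolis-Hastings. Manuscript, n.d.

F. Bertholom, R. Douc, and F. Roueff. Theoretical comparison of independent-based samplers. arXiv:2612.35556, 2026.

O. Binette. A note on reverse Pinsker inequalities. arXiv:1805.05135, 2018.

A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

P. Harremoës and I. Vajda. On pairs of $f$-divergences and their joint range. *IEEE Transactions on Information Theory*, 57, 2011.

W. Hoeffding. The extrema of the expected value of a function of independent random variables. *Annals of Mathematical Statistics*, 26, 1955.

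S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

K. Kim, J. Oh, J. R. Gardner, A. B. Dieng, and H. Kim. Markov chain score ascent: A unifying framework of variational inference with Markovian gradients. *NeurIPS*, 2022.

P. Laitinen and M. Vihola. Iterated sampling importance resampling with adaptive number of proposals. arXiv:2512.00220, 2025.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64, 2018.

L. Mattner. Extremal problems for probability distributions: A general method and some examples. In *Stochastic Inequalities*, IMS, 1993.

C. Naesseth, F. Lindsten, and D. Blei. Markovian score climbing: Variational inference with KL(p||q). *NeurIPS*, 2020.

G. Wang. Exact convergence analysis of the independent Metropolis-Hastings algorithms. *Bernoulli*, 28, 2022.

## A Proofs

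### A.1 Proof of Proposition 1

We begin with a family of examples that is used throughout.

**Lemma 1.** *Let $1\le k\le M$ and $0<\varepsilon\le1$. There is a mean-one law $\nu$ on $[0,M]$, with an atom at $M$ if $\varepsilon<1$, such that*

$$\mathrm{KL}(\nu)\ge\log M-\varepsilon\log\frac{M}{\varepsilon k},\qquad 1-r_N(\nu)\ge\varepsilon\Big(1-\frac kn\Big).$$

*Proof.* Put mass $1-1/k$ at $0$ and mass $(1-\varepsilon)/M$ at $M$. The remaining mass $\xi$ lies in $[\varepsilon/k,1/k]$. Put it at $a=\varepsilon/\xi\in[\varepsilon k,k]$. The mean is one and the divergence is $\log M-\varepsilon\log(M/a)$.

The number $Y$ of nonzero terms of $S$ is $\mathrm{Binomial}(N,1/k)$, and $S\ge aY$. Hence

$$\rho(a)\le\mathbb E\frac1{1+Y}=\frac kn\Big(1-(1-1/k)^n\Big)\le\frac kn. \tag{5}$$

Finally, $\widehat W=a$ with probability at least $\varepsilon$. □

For Proposition 1, take $k=1$, $\varepsilon=1/4$, and $M=e^{20}$. Then $r_N\le7/8$ and $D\ge15-\frac14\log4>14.6$. With $N=10$, statement (3) would give $r_N\ge1-10e^{-14.6}-e^{-9.2}>0.999$. □

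We record two more consequences of Lemma 1. The choice $\varepsilon=1$, $k=e^D$ gives

$$r^\star\le e^D/n. \tag{6}$$

If $m\ge1$, the choice $k=n/2$ gives

$$1-r^\star\ge\varepsilon/2\quad\text{whenever } 0<\varepsilon\le1\text{ and }\varepsilon\log(2m/\varepsilon)\le\Delta. \tag{7}$$

### A.2 Proof of Theorem 1

The function $\sum w_i^2/\sum w_i$, set to zero at the origin, is continuous on $[0,M]^n$. So $r_N$ and $\mathrm{KL}$ are weakly continuous, and a minimizer exists by compactness.

Fix any minimizer $\mu$. Define a finite measure $\tau$ on $(0,\infty)$ by

$$\int f\,d\tau=\mathbb E\big[(S^2+Q)f(S);\ S>0\big].$$

For $w\ge0$, let

$$g(w)=\mathbb E\,\frac{w^2+Q}{w+S}=w-N+\int\frac{\tau(ds)}{w+s}.$$

We often use $0\le Q\le S^2$. The function $g$ is continuous and strictly convex on $[0,\infty)$, and analytic on $(0,\infty)$.

**Lemma 2.** *There are $\kappa>0$ and $c_0,c_1\in\mathbb R$ such that*

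$$h(w)=g(w)-\kappa\varphi(w)-c_0-c_1w$$

*is nonnegative on $[0,M]$ and vanishes on the support of $\mu$. This support is finite, and $\mathrm{KL}(\mu)=D$.*

*Proof.* By (2), the derivative of $r_N((1-t)\mu+t\nu)$ at $t=0$ is $\int g\,d(\nu-\mu)$. The feasible set is convex, so $\mu$ also minimizes $\int g\,d\nu$ over it.

Let $V(y_1,y_2)$ be the infimum of $\int g\,d\nu$ over laws on $[0,M]$ with mean $y_1$ and $\int\varphi\,d\nu\ge y_2$. This function is convex, and nondecreasing in $y_2$. It is finite near $(1,D)$, as laws on $\{0,M\}$ show. It therefore has a subgradient $(c_1,\kappa)$ at $(1,D)$ with $\kappa\ge0$. For $w\in[0,M]$, testing with the point mass at $w$ gives

$$g(w)\ge V(w,\varphi(w))\ge V(1,D)+c_1(w-1)+\kappa(\varphi(w)-D).$$

Let $h$ be the left side minus the right side. Then $h\ge0$ on $[0,M]$, and $\int h\,d\mu=-\kappa(\mathrm{KL}(\mu)-D)\le0$. So $h$ vanishes on the support and $\kappa(\mathrm{KL}(\mu)-D)=0$.

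If $\kappa=0$, then $h$ is strictly convex and has at most one zero in $[0,M]$. This forces $\mu$ to be the point mass at $1$, contradicting $D>0$. Hence $\kappa>0$ and $\mathrm{KL}(\mu)=D$.

The function $h$ is analytic on $(0,\infty)$ and tends to $-\infty$, so its zeros cannot accumulate at a positive point. By dominated convergence,

$$wg''(w)\le4\,\mathbb E\Big[\frac w{w+S};\ S>0\Big]\to0\quad\text{as }w\downarrow0.$$

Thus $h''<0$ near $0$. Zeros in $(0,M)$ are local minima, so none lies near $0$. The support is therefore finite. □

Call an atom of $\mu$ *interior* if it lies in $(0,M)$. By Lemma 2,

$$h'=0\text{ and }h''\ge0\text{ at interior atoms},\qquad h'\le0\text{ at all positive atoms}. \tag{8}$$

The smallest positive atom is interior, because $\mathbb E\log\widehat W=D$ shows that it is at most $e^D$.

Put $\sigma(ds)=\tau(ds)-\kappa s\,ds$. Since $1/w=\int_0^\infty2s(w+s)^{-3}ds$, we have $h''(w)=2\int(w+s)^{-3}\sigma(ds)$. Divided differences of order at least two depend linearly on $h''$. Computing those of $w\mapsto1/(w+s)$ gives

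$$h[x_0,\dots,x_j]=(-1)^j\int\frac{\sigma(ds)}{(s+x_0)\cdots(s+x_j)}\qquad(j\ge2) \tag{9}$$

for positive nodes, with repetitions allowed. These integrals converge absolutely.

The next lemma contains the two facts about independent sums that we need.

**Lemma 3.** *Let $X_1,\dots,X_N$ be independent with values in $[0,1]$. Put $X=\sum X_i$, $Z=X^2+\sum X_i^2$, and $K=\mathbb EX$.*

*(a) If $K\ge6$ and $a>0$, then $\ \mathbb E\,\dfrac{Z\,(X-2)}{(X+a)^2(X+1)^2}>0$.*

*(b) $\mathbb E[ZX]\le(K+2)\,\mathbb EZ$.*

*Proof.* (a) We have $X^2\le Z\le2X^2$, and $s^2/(s+a)^2$ is increasing. Treating $X\ge2$ and $X<2$ separately, we find that the integrand is at least

$$\frac4{(2+a)^2}\Big(\frac1{X+1}-f(X)\Big),\qquad f(s)=\frac{3+(2-s)_+}{(s+1)^2}.$$

The function $f$ is convex, being a product of nonnegative, nonincreasing convex functions.

The line that interpolates a convex function at $0$ and $1$ lies above it on $[0,1]$, and at or below it on the nonnegative integers. So replacing the $X_i$, one at a time, by independent Poisson variables with the same means cannot decrease $\mathbb Ef(X)$. Let $Y\sim\mathrm{Poisson}(K)$. We have

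$$\frac1{(Y+1)^2}\le\frac{Y!}{(Y+2)!}+\frac{3\,Y!}{(Y+3)!},\qquad \mathbb E\frac{Y!}{(Y+j)!}\le K^{-j}.$$

Therefore

$$(K+1)\,\mathbb Ef(X)\le(K+1)\Big(\frac3{K^2}+\frac9{K^3}+e^{-K}\Big(2+\frac K4\Big)\Big).$$

The right side decreases for $K\ge6$ and is below $0.94$ at $K=6$. Jensen's inequality gives $\mathbb E(X+1)^{-1}\ge(K+1)^{-1}$, which proves (a).

(b) The variable $Z$ is a sum of terms $X_iX_j$, possibly with $i=j$. For each term, use $X\le2+\sum_{l\notin\{i,j\}}X_l$ and independence. □

We can now locate the atoms of $\mu$.

**Lemma 4.** *(a) If $\mu$ has at least two positive atoms, its largest atom exceeds $N/6$.*

*(b) If $\mu$ has at least two interior atoms, its largest interior atom exceeds $10^{-5}M$.*

*Proof.* Let $a<b$ be any positive atoms. By (8), $h[a,a,b]=0$ and $h[a,a,b,b]=h'(b)/(b-a)^2\le0$. Writing $s-2b=(s+b)-3b$ and applying (9), we obtain

$$\int\frac{s-2b}{(s+a)^2(s+b)^2}\,\sigma(ds)\le0 .$$

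Now $\int_0^\infty s(s-2b)(s+b)^{-4}ds=0$, and this integrand changes sign once, from negative to positive. Multiplying it by the strictly decreasing function $(s+b)^2/(s+a)^2$ makes the integral negative. Since $\kappa>0$, it follows that

$$\mathbb E\,\frac{(S^2+Q)(S-2b)}{(S+a)^2(S+b)^2}<0. \tag{10}$$

If $b$ is the largest atom, Lemma 3(a) with $X_i=W_i/b$ forces $N/b<6$. This proves (a).

For (b), let $b$ be the largest interior atom and let $a<b$ be another. Suppose that $M\ge10^5b$. Let $c$ be the smallest zero of $h$ in $[M,\infty)$, which exists because $h(M)\ge0$ and $h\to-\infty$. Since $h\ge0$ on $[0,c]$, we have $h'(c)\le0$. Thus

$$h[a,b,b]=h[a,b,b,c]=0,\qquad h[a,b,b,c,c]=\frac{h'(c)}{(c-a)(c-b)^2}\le0 .$$

Define

$$\Psi(s)=\frac{(s-8b)(s-c)}{(s+a)(s+b)^2(s+c)^2}.$$

Expanding the numerator in powers of $s+c$ and applying (9) gives

$$\int\Psi\,d\tau-\kappa\int_0^\infty s\Psi(s)\,ds=2c(c+8b)\,h[a,b,b,c,c]\le0. \tag{11}$$

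We contradict (11) by showing that the first integral is positive and the second is negative. Their signs are unchanged if $a,c,s$ and the $W_i$ are measured in units of $b$. So assume $b=1$, $0<a<1$, and $c\ge10^5$.

*The first integral.* Let $B$ be the event that none of $W_1,\dots,W_N$ exceeds $1$. It has positive probability. If $B^c$ also has positive probability, then the upper endpoint is an atom and equals $c$. Hence $S\ge c$ almost surely on $B^c$. So $B^c$ contributes a nonnegative amount both to (10) and to $\int\Psi\,d\tau$.

Given $B$, the $W_i$ are independent with values in $[0,1]$. By (10) and Lemma 3(a), $K=\mathbb E[S\mid B]<6$.

Write $\Psi(s)=(8-s)v(s)$. The function $v$ is positive and decreasing on $[0,c)$, and nonpositive afterwards. Hence $\Psi(s)\ge v(8)(8-s)$ for all $s\ge0$. By Lemma 3(b),

$$\mathbb E\big[(S^2+Q)\Psi(S)\mid B\big]\ge v(8)\,(6-K)\,\mathbb E[S^2+Q\mid B]>0 .$$

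*The second integral.* We have $s\Psi(s)=\frac s{s+a}F(s)$, where

$$F(s)=\frac{(s-8)(s-c)}{(s+1)^2(s+c)^2}=\frac\alpha{(s+1)^2}+\frac\beta{(s+c)^2}-\frac{\alpha+\beta-1}{(s+1)(s+c)},$$

$$\alpha=\frac{9(c+1)}{(c-1)^2},\qquad\beta=\frac{2c(c+8)}{(c-1)^2}>2 .$$

Integrating, and using $c\ge10^5$,

$$c\int_0^\infty F\,ds\le c\alpha+\beta-\log c\le11.01-11.51=-\tfrac12 .$$

Put $u=8/(8+a)\ge8/9$. The sign pattern of $F$ gives $s\Psi(s)\le uF(s)$ on $[0,c]$. On $[c,\infty)$ we have $s\Psi(s)\le\frac98uF(s)$ and $0\le F(s)\le s^{-2}$. Therefore

$$\int_0^\infty s\Psi(s)\,ds\le u\Big(-\frac1{2c}+\frac1{8c}\Big)<0 .$$

This contradicts (11). □

The last lemma relates the atoms to the optimal value.

**Lemma 5.** *Every positive atom $b$ satisfies*

$$\frac b{b+N}\le(2+4\Delta)\,r^\star. \tag{12}$$

*Every interior atom $b$ satisfies*

$$1-r^\star\le0.6\,(1+\Delta)\,N/b. \tag{13}$$

*Proof.* At an interior atom $w$, the condition $h''(w)\ge0$ gives

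$$\kappa\le4\,\mathbb E\frac{wS^2}{(w+S)^3}\le\min\Big\{4\rho(w),\ \frac{16N}{27w}\Big\}, \tag{14}$$

where we used $w^2S\le\frac4{27}(w+S)^3$. Since $\rho$ is increasing, taking the smallest positive atom shows that $\kappa\le4r^\star$.

Consider the decreasing function

$$G(w)=1-g'(w)=\mathbb E\,\frac{S^2+Q}{(w+S)^2}.$$

The function $\sum w_i^2/\sum w_i$ is symmetric and homogeneous of degree one. Euler's identity and (2) therefore give $\mathbb Eg'(\widehat W)=r^\star$, that is, $\mathbb EG(\widehat W)=1-r^\star$.

For positive atoms $w<b$, condition (8) gives $G(w)-G(b)\le\kappa\log(b/w)$. Since $G$ decreases, all positive atoms $w,b$ satisfy

$$G(w)-G(b)\le\kappa\log(M/w). \tag{15}$$

Averaging over $w=\widehat W$ gives $1-r^\star\le G(b)+\kappa\Delta$. Also $G(b)\le2\,\mathbb E[S^2/(b+S)^2]\le N/(2b)$. Together with (14) at $w=b$, this proves (13).

For $w\le b$, dropping the terms that contain $Q$ gives

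$$G(w)-G(b)\ge\mathbb E\frac{S^2}{(w+S)^2}-\mathbb E\frac{S^2}{(b+S)^2}\ge\big(1-2\rho(w)\big)-\big(1-\rho(b)\big).$$

By (15), $\rho(b)\le2\rho(w)+\kappa\log(M/w)$ for positive atoms $w\le b$. The same inequality is immediate for atoms $w>b$. Averaging gives $\rho(b)\le2r^\star+\kappa\Delta$. Now (12) follows from (1) and $\kappa\le4r^\star$. □

*Proof of part (ii).* Suppose $\mu$ has at least two positive atoms. By Lemma 4(a), its largest atom $b$ exceeds $N/6$, so $N<6M$. By (12) and (6),

$$\frac17<(2+4\Delta)\frac{e^D}{n},$$

so $N<14(1+2\Delta)e^D$ as well. Under the hypothesis of (ii) there is therefore exactly one positive atom. It equals $e^D$ because $\mathrm{KL}(\mu)=D$. The rejection rate is the binomial expectation in (5) with $k=e^D$.

*Proof of parts (i) and (iii).* Clearly $r^\star\le R$. If $\mu$ has exactly one interior atom $a$, its mean and divergence force $\mu=\mu_a$, and then $r^\star=R$.

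Suppose instead that $\mu$ has at least two interior atoms. Let $b$ be the largest of them and put $x=b/N$. Lemma 4(b) gives $m<10^5x$. By (13),

$$1-r^\star\le\frac{0.6(1+\Delta)}x<\frac{6\times10^4\,(1+\Delta)}m. \tag{16}$$

We claim that $\Delta<20$. Assume otherwise. By (6), $r^\star\le me^{-\Delta}<10^5xe^{-\Delta}$. Substituting into (12) gives

$$1+x>\frac{e^\Delta}{10^5(2+4\Delta)}>2(1+\Delta).$$

The last inequality holds at $\Delta=20$, where its sides are $59.1\ldots$ and $42$, and their ratio increases with $\Delta$. Hence $m>x>1.2(1+\Delta)$, and (16) gives $1-r^\star<1/2$.

Apply (7) with $\varepsilon=\min\{1,(\Delta-1)/\log m\}$. This is allowed because $\varepsilon\log(2/\varepsilon)<1$. Since $1-r^\star<1/2$, we must have $\varepsilon<1$, so $\log m>\Delta-1\ge19$. Combining (7) and (16) then gives

$$\frac m{\log m}<1.2\times10^5\,\frac{\Delta+1}{\Delta-1}<1.4\times10^5 .$$

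But $m/\log m>e^{19}/19>9\times10^6$. This contradiction proves the claim.

By (16), a minimizer with at least two interior atoms can therefore exist only if

$$\Delta<20\qquad\text{and}\qquad1-r^\star<C/m. \tag{17}$$

This proves (iii) and the first case of (i).

In the second case of (i), take $\varepsilon=3C/m\le1$. Then $\varepsilon\log(2m/\varepsilon)\le6C(\log m)/m\le\Delta$. So (7) gives $1-r^\star\ge1.5\,C/m$, which excludes (17). □

### A.3 Proof of Theorem 2

Let $E$ be an independent standard exponential variable and put $T=E/\widehat W$. Define

$$\Lambda_w(t)=\frac{1-e^{-tw}}w,\qquad\Lambda(t)=\mathbb E\Lambda_{\widehat W}(t)=1-\mathbb Ee^{-tW_0}.$$

Since $\rho(w)=\mathbb Ee^{-SE/w}$, we have $r_N=\mathbb E(1-\Lambda(T))^N$. Sum the logarithmic series and use $\mathbb E\log E=-\gamma$:

$$\sum_{N\ge1}\frac{r_N}N=-\mathbb E\log\Lambda(T)=\mathrm{KL}(\mu)+\gamma+H,\qquad H=\mathbb E\log\frac T{\Lambda(T)} .$$

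This also holds when the divergence is infinite, because $H\ge0$ and the negative part of $\log\widehat W$ is integrable. It remains to show that $1-\gamma\le H\le1$.

*Upper bound.* We have $\mathbb P(T>t)=\Lambda'(t)$, so $\Lambda'(T)$ is uniform on $(0,1)$. Concavity gives $\Lambda(t)\ge t\Lambda'(t)$. Hence $H\le-\mathbb E\log\Lambda'(T)=1$.

*Lower bound.* The function $\log(t/\Lambda(t))$ increases from zero. By Tonelli's theorem,

$$H=\int_0^\infty\Big(\frac{\Lambda'(t)}t-\frac{\Lambda'(t)^2}{\Lambda(t)}\Big)dt .$$

Let $H_w$ be the same integral with $\Lambda_w$ in place of $\Lambda$. Its integrand is nonnegative, and

$$H_w=\mathbb E\log\frac E{1-e^{-E}}=1-\gamma\qquad\text{for every }w>0 .$$

The Cauchy-Schwarz inequality gives $(\Lambda')^2/\Lambda\le\mathbb E[(\Lambda_{\widehat W}')^2/\Lambda_{\widehat W}]$ pointwise. Hence $H\ge\mathbb EH_{\widehat W}=1-\gamma$.

Equality holds exactly when $\widehat W/(e^{t\widehat W}-1)$ is almost surely constant for almost every $t$. This means that $\widehat W$ is constant, or equivalently that $p$ is $q$ conditioned on an event.

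*Sharpness of $\gamma$.* Let $\widehat W=e^{\ell U}$ with $U$ uniform on $(0,1)$ and $\ell>0$. Since $\mathbb E[1/\widehat W]\le1$, this corresponds to a valid law $\mu$ with its remaining mass at zero. With $\psi(y)=(1-e^{-y})/y$,

$$\frac{\Lambda(T)}T=\int_0^1\psi\big(Ee^{\ell(u-U)}\big)\,du\ \longrightarrow\ U\quad\text{almost surely as }\ell\to\infty .$$

Fatou's lemma gives $\liminf H\ge-\mathbb E\log U=1$. □

### A.4 Proof of Proposition 2

Put $y=\min\{1,\Delta/L\}$. The claim is equivalent to

$$\Big|\,1-r^\star-\frac Nn\,y\,\Big|\le\frac{2+\log L}L .$$

*Upper bound on $1-r^\star$.* For any feasible $\mu$, equation (2) gives

$$1-r_N(\mu)=\frac1n\,\mathbb E\,\frac{\sum_{i\ne j}W_iW_j}{\sum_iW_i},$$

with indices in $\{0,\dots,N\}$. Fix $t\in(0,M)$. By Cauchy-Schwarz, the pairs with both weights at most $t$ contribute at most $\frac Nn\sum_iW_i\mathbf 1\{W_i\le t\}$ to the ratio. The other pairs contribute at most $2\sum_i\mathbf 1\{W_i>t\}\sum_{j\ne i}W_j$. Markov's inequality, applied to $W_0$ and to $\log(M/\widehat W)$, then gives

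$$1-r_N(\mu)\le\frac Nn\,\mathbb P(\widehat W\le t)+\frac{2N}t\le\frac Nn\min\Big\{1,\frac\Delta{\log(M/t)}\Big\}+\frac{2N}t .$$

Take $t=NL$ and use $\min\{1,\Delta/(L-\log L)\}\le y+(\log L)/L$.

*Lower bound on $1-r^\star$.* Put $k=1+N/L\le M$ and $\varepsilon=y-(1+\log L)/L$. If $\varepsilon\le0$, the bound is trivial. Otherwise,

$$\varepsilon\log\frac M{\varepsilon k}\le\varepsilon L+\log L+1\le\Delta .$$

Lemma 1 now gives

$$1-r^\star\ge\frac Nn\,\varepsilon\Big(1-\frac1L\Big)\ge\frac Nn\,y-\frac{2+\log L}L .\qquad\square$$
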